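# Tight Bounds on Full-Bank Ability Estimation for Computerized Adaptive Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Computerized adaptive testing (CAT) measures a student with $T$ questions chosen from a bank of $N$. The BECAT framework of Zhuang et al. targets the ability estimated from the whole bank and bounds the mean squared distance to it. This paper determines how small that distance can be in the one-dimensional two-parameter logistic model, with bounded item parameters and abilities. We compare a test with an examiner who is told the ability before choosing the questions, and express the loss as a number of questions. For $T\le N/2$, we give a bank with two difficulty levels on which every test loses $\Omega(\log^2T)$ questions at some ability. The loss is $\Omega(\sqrt T)$ if the score has bias $O(1/T)$. Maximum Fisher information selection attains both orders on every bank, the first after a correction of the final score. The obstruction disappears at half of the bank: for fixed $\varepsilon>0$ and $(\frac12+\varepsilon)N\le T\le(1-\varepsilon)N$, a different selection rule loses only $O(1)$ questions on every bank.

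## 1 Introduction

Adaptive tests are used in admissions, certification and online learning because they save questions. A CAT system alternates between two components. An Item Response Theory (IRT) model turns the answers so far into an ability estimate, and a selection algorithm uses that estimate to choose the next question. The classical algorithm, FSI, chooses the unused question with the largest Fisher information [2].

Zhuang et al. [1] proposed to judge a test by its distance to $\theta^*$, the estimate that the student's answers to the entire bank would give. Their BECAT algorithm selects questions whose weighted gradient resembles the full-bank gradient, and it uses about 15% fewer questions in their experiments. Their main theorem bounds the expected squared distance to $\theta^*$, but the bound contains a term that does not decrease with the test length. This raises a question about *accuracy and efficiency*: how close to $\theta^*$ can any test of length $T$ come?

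Let $J_n(\theta)$ be the information in the $n$ best questions for ability $\theta$. An examiner who knew $\theta$ when selecting would have error about $1/J_T-1/J_N$. One question changes this quantity by order $T^{-2}$, so the cost of not knowing the student appears in the second-order term. That term depends on a feature of finite banks: $J_T$ has corners at the abilities where the best questions change.

We work in the one-dimensional two-parameter logistic (2PL) model with bounded parameters. The main contributions are:

- **A lower bound for all tests.** For $T\le N/2$, a single corner forces an excess error of order $\log^2T/T^2$, whatever the selection rule, weights and score. Scores with bias $O(1/T)$ suffer an excess of order $T^{-3/2}$.
- **A matching guarantee for all banks.** For $T\le(1-\varepsilon)N$, FSI with a corrected score has error at most $1/J_T-1/J_N+C\log^2T/T^2$ at every ability. Questions are never repeated, and the bank need not have gaps or a limiting distribution.
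- **A threshold at half of the bank.** If $T/N$ stays in a compact subset of $(\frac12,1)$, excess error $O(T^{-2})$ and bias $O(1/T)$ can be attained together on every bank.

## 2 Problem Definitions of CAT

### 2.1 Preliminaries

Fix $A\ge1$ and $0<\varepsilon\le\frac14$. A bank $Q$ has $N$ questions, with discriminations $a_i\in[1/A,A]$ and difficulties $b_i\in[-A,A]$. A student of ability $\theta\in\Theta_0=[-A,A]$ has independent responses $y_i\in\{0,1\}$ with means
$$p_i(\theta)=\big(1+e^{-a_i(\theta-b_i)}\big)^{-1}.$$
The information functions are
$$I_i=a_i^2p_i(1-p_i),\qquad I_S=\sum_{i\in S}I_i,\qquad J_n(\theta)=\max_{|S|=n}I_S(\theta).$$

A *test* asks distinct questions $q_1,\dots,q_T$ and reports a real score $\hat\theta$. Every choice may depend on the bank, on $T$, on earlier answers and on an independent random seed. Write $S_t=\{q_1,\dots,q_t\}$. Let $u_t$ be the maximum likelihood estimate over $\Theta=[-2A,2A]$ from the first $t$ answers, with $u_0=0$. The target $\theta^*$ is the same estimate computed from all $N$ responses.

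Throughout, $2\le T\le(1-\varepsilon)N$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $A$ and $\varepsilon$. Expectations and the norms $\|\cdot\|_p$ are taken under the true ability $\theta$.

### 2.2 The Deficiency of a Test

The examiner who asks the $T$ best questions for $\theta$ and reports $u_T$ has error $1/J_T-1/J_N+O(T^{-2})$ (Appendix C). We use this as the benchmark.

**Definition 1** (Deficiency and bias). For a given test, set
$$D(\theta)=T^2\Big[\mathbb E(\hat\theta-\theta^*)^2-\frac1{J_T(\theta)}+\frac1{J_N(\theta)}\Big],\qquad B(\theta)=T\,\mathbb E(\hat\theta-\theta^*),$$
and let $\bar D=\sup_{\Theta_0}D$.

Since $1/J_T-1/J_{T+1}$ has order $T^{-2}$, the deficiency counts lost questions up to constant factors, as in [7]. We also use the *information regret*
$$R=J_T(\theta)-I_{S_T}(\theta)\ge0,\qquad r(\theta)=\mathbb ER.$$

## 3 The Limits of Ability Estimation

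### 3.1 A Lower Bound for Every Test

The first step is an information inequality for the random target $\theta^*$.

**Lemma 1.** *For $T$ larger than a constant, every test with finite error satisfies*
$$D\ge B^2+wB'+cr-C_0\quad\text{on }\Theta_0, \tag{1}$$
*where $c\le w(\theta)\le C$ and $C_0$ is a constant.*

A decreasing bias can therefore offset regret, at the price of the term $B^2$. Define the *two-level bank* by $a_i=1$ for all $i$, with $\lfloor N/2\rfloor$ questions of difficulty $-1$ and the rest of difficulty $+1$.

**Theorem 1** (Lower bounds). *Let $m=\max\{1,2T-N\}$.*

*(a) On every bank, every test has $\bar D\ge-C$.*

*(b) On the two-level bank, every test has $\bar D\ge c\log^2(T/m)-C$.*

*(c) On the two-level bank with $T\le N/2$, every test with $\sup_{\Theta_0}|B|\le\beta$ has $\bar D\ge c\sqrt T e^{-C\beta}-C$.*

The mechanism for $T\le N/2$ is as follows. A test needs about $\theta^{-2}$ answers to learn the sign of $\theta$, and each question from the wrong level costs about $|\theta|$. The regret near zero is thus of order $1/|\theta|$, and its integral is of order $\log T$. To absorb it, $B$ must fall by order $\log T$, which makes $B^2$ of order $\log^2T$ somewhere.

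### 3.2 A Corrected Score That Attains the Bound

Write $\Delta_hf(\theta)=f(\theta+h)+f(\theta-h)-2f(\theta)$. For any selection rule, define
$$\omega(\theta)=1+\|R\|_2+\big|\Delta_{1/\sqrt T}\,J_T(\theta)\big|.$$

**Lemma 2.** *For any selection rule, the score $u_T$ satisfies $|D|\le C\omega$ and $|B|\le C(1+\omega/\sqrt T)$ on $\Theta_0$.*

Call $V:\mathbb R\to(0,\infty)$ an *envelope* if it is integrable and $\log V$ is $\sqrt T$-Lipschitz. Its integral is its *mass*. Finite sums and positive multiples of envelopes are envelopes. The next lemma replaces the height of $\omega$ by the square of its area.

**Lemma 3.** *Suppose $\omega\le V+\zeta$ on $\Theta_0$, where $V$ is an envelope of mass $\Lambda$ and $\zeta\ge0$ is a number. For a suitable constant $\kappa$, the score*
$$\hat\theta=u_T-\frac\kappa T\int_0^{u_T}V(x)\,dx \tag{2}$$
*satisfies $D\le C(1+\Lambda^2+\zeta+\zeta^2/T)$ and $|B|\le C(1+\Lambda+\zeta/\sqrt T)$ on $\Theta_0$.*

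> **Algorithm 1:** FSI with a corrected score
>
> **Require:** bank $Q$, length $T$, envelope $V$.
>
> **for** $t=1$ **to** $T$: ask an unused question maximizing $I_i(u_{t-1})$, and compute $u_t$.
>
> **Output:** the score (2).

**Theorem 2** (Estimation error bound). *On every bank, FSI has the following properties on $\Theta_0$.*

*(a) With the score $u_T$, $D\le C\sqrt T$ and $|B|\le C$.*

*(b) For each $\beta\ge0$, there is an envelope with which Algorithm 1 satisfies*
$$D\le C\big(1+\beta^2+\sqrt Te^{-\beta}\big),\qquad |B|\le C(1+\beta).$$
*In particular, $\beta=\frac12\log T$ gives*
$$\mathbb E(\hat\theta-\theta^*)^2\le\frac1{J_T(\theta)}-\frac1{J_N(\theta)}+\frac{C\log^2T}{T^2}. \tag{3}$$

The envelope is a sum of smoothed second derivatives of $J_T,J_{\lfloor T/2\rfloor},J_{\lfloor T/4\rfloor},\dots$. It is given explicitly in Appendix D and can be computed before any student is tested.

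### 3.3 Beyond Half of the Bank

When $T>N/2$, the optimal sets on the two sides of a corner overlap, so a test can begin with questions that it will need in either case. A general bank may have many corners at many scales. We show that a bounded number of cells is enough to account for all of them.

**Theorem 3** (Bounded deficiency). *Suppose $(\frac12+\varepsilon)N\le T\le(1-\varepsilon)N$. On every bank there is a test with $D\le C$ and $|B|\le C$ on $\Theta_0$.*

The test is Algorithm 2 in Appendix E. All proofs are in the appendices.

## 4 Results and Discussion

The table gives the best achievable $\bar D$ on the worst bank as $T\to\infty$. In the last column, $\beta$ is any sufficiently large fixed constant.

| Test length | Any score | Bias at most $\beta/T$ |
|---|---|---|
| $T\le N/2$ | order $\log^2T$ | order $\sqrt T$ |
| $(\frac12+\varepsilon)N\le T\le(1-\varepsilon)N$ | bounded | bounded |

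**Room for improving BECAT.** Theorem 1 covers BECAT, its weights, and learned selection policies. In this model, (3) is the best guarantee of its form when $T\le N/2$, up to the constant $C$. On any bank, Theorems 1(a) and 2 show that no method can save more than $O(\log^2T)$ questions over corrected FSI at all abilities simultaneously. A fixed percentage saving at all abilities is therefore impossible in long tests.

**The role of the score.** On the two-level bank with $T\le N/2$, FSI with maximum likelihood scoring loses order $\sqrt T$ questions. No selection rule improves this order while the bias stays $O(1/T)$. A correction of size $O(\log T/T)$ reduces the loss to order $\log^2T$, and Theorem 1(c) shows that a bias of that order is necessary.

**The true ability as target.** The three theorems also hold with $\theta^*$ replaced by $\theta$ and $1/J_N$ by $0$. Lemma 1 then follows from the ordinary Cramér–Rao inequality, and the terms containing $\theta^*-\theta$ in Appendix C vanish.

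**Limitations.** The constants are not optimized, so the results do not contradict the experiments of [1] at $T=20$. We assume a correctly specified one-dimensional model. When $T/N$ tends to $\frac12$ from above, the order of the deficiency is not determined in general: it lies between the bounds of Theorems 1(b) and 2.

## 5 Related Works

**Computerized Adaptive Testing.** Chang and Ying [3] proved consistency and asymptotic normality for information-based tests in logistic models. Li and Zhao [4] proved first-order optimality of greedy selection from a finite set of reusable experiments. Lee and Li [5] proved first-order optimality for multidimensional CAT with reusable item types, and asymptotic normality for single-use items under a stabilization assumption. Kim, Ahn and Min [6] also analyze Fisher information tracking. To our knowledge, the second-order term for arbitrary finite banks had not been determined.

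**Second-Order Efficiency.** Deficiency is due to Hodges and Lehmann [7], as is the use of the Cramér–Rao bound as a differential inequality for the bias [8]. Improving second-order risk by a small deliberate bias is the idea behind second-order minimax estimation [9]. Lai and Robbins [10] found a logarithmic cost of adaptation in stochastic approximation. Li and Simchi-Levi [11] obtained second-order rates for sequential causal experiments, governed by the rates for learning nuisance functions. Our regret lower bound is the two-point argument familiar from bandits [12], integrated over scales. Log-squared rates also occur for Bayes regret in bandits [13], by a different mechanism. The cells in Theorem 3 are a simple case of cuttings in computational geometry [14].

**Data Efficiency.** BECAT builds on gradient coresets [15], and coresets for fitting IRT models are constructed in [16]. Those works select from responses that are already observed. Here a response is seen only after its question is chosen.

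## 6 Conclusion

This paper gives matching bounds for estimating the full-bank ability in the bounded one-dimensional 2PL model. For tests using at most half of the bank, not knowing the student costs order $\log^2T$ questions in the worst case, or order $\sqrt T$ with a nearly unbiased score. For tests using a fixed fraction of the bank strictly between one half and one, the cost is bounded. The transition window and multidimensional abilities remain open.

## A Basic Estimates

We have $c\le I_i\le C$ on $\Theta$. Fix a constant $L\ge1$ with $|I_i'|,|I_i''|\le L$ on $\mathbb R$. Extend any test to length $N$ by asking the remaining questions in a fixed order, so that $u_N=\theta^*$. Let $\mathcal F_t$ be generated by the seed and the first $t$ answers, and put
$$M_t=\sum_{i\in S_t}a_i(y_i-p_i(\theta)),\qquad H_t=I_{S_t}(\theta),\qquad H_t'=I_{S_t}'(\theta).$$
Then $M_t$ is a martingale with bounded increments and predictable variation $H_t$. Azuma's maximal inequality gives
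$$\mathbb P\Big(\max_{s\le t}|M_s|\ge z\sqrt t\Big)\le2e^{-cz^2}. \tag{4}$$
In particular, $\|M_t\|_p=O(\sqrt t)$ for each fixed $p$.

For $1\le t\le N$,
$$\frac{c|M_t|}t\le|u_t-\theta|\le\frac{C|M_t|}t,\qquad u_t-\theta=\frac{M_t}{H_t}-\frac{H_t'M_t^2}{2H_t^3}+O\Big(\frac{|M_t|^3}{t^3}\Big). \tag{5}$$
To see this, note that the log-likelihood has derivative $M_t-\int_\theta^uI_{S_t}$ at $u$. If $u_t$ is interior to $\Theta$, this derivative vanishes at $u_t$, and Taylor's formula gives (5). If $u_t$ is an endpoint, then $|u_t-\theta|$ and $|M_t|/t$ both lie in $[c,C]$, and (5) is immediate.

Combining (4) and (5), and using boundedness when $t=1$, we get
$$\mathbb P(|u_{t-1}-\theta|\ge z)\le Ce^{-ctz^2}\qquad(t\ge1). \tag{6}$$

From now on, write
$$M=M_T,\quad H=H_T,\quad H'=H_T',\quad J=J_T(\theta),\quad W=M_N-M,\quad \delta=u_T-\theta,\quad \delta^*=\theta^*-\theta.$$
Given $\mathcal F_T$, the variable $W$ is a sum of independent bounded centered variables, with variance $J_N-H=J_N-J+R$. Since $N-T\ge\varepsilon N$,
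$$c\le1-H/J_N\le1. \tag{7}$$

## B Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $\psi=\hat\theta-\theta^*$ and $\bar H=\mathbb EH$. The variable $\psi$ is a function of the seed and the response vector, whose log-likelihood has derivative $M_N$. Hence $B$ is smooth and $\mathbb E[\psi M_N]=B'/T$.

Put $x=-\mathbb E[\psi W]$. Since $\hat\theta$ is $\mathcal F_T$-measurable, $x=\mathbb E[\delta^*W]$. Conditioning on $\mathcal F_T$ gives
$$\mathbb E[M_NW]=J_N-\bar H,\qquad \mathbb E[M_N^2W]=2\mathbb E[MR]+O(N).$$
Also $|\mathbb E[MR]|\le CT\sqrt r$, because $0\le R\le CT$. Applying (5) with $t=N$ yields
$$x=x_0+e,\qquad x_0=1-\bar H/J_N,\qquad |e|\le C(1+\sqrt r)/T.$$
By (7) and $r\le CT$, we have $c\le x\le2$ for large $T$.

The variables $1,M,W$ are orthogonal, with squared norms $1,\bar H,J_N-\bar H$. Moreover, $\mathbb E[\psi M]=B'/T+x$. Bessel's inequality gives
$$\mathbb E\psi^2\ge\frac{B^2}{T^2}+\frac{(B'/T+x)^2}{\bar H}+\frac{x^2}{J_N-\bar H}\ge\frac{B^2}{T^2}+\frac{2xB'}{T\bar H}+\frac{x^2}{x_0\bar H}.$$
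The last term satisfies
$$\frac{x^2}{x_0\bar H}\ge\frac{x_0+2e}{\bar H}\ge\frac1J-\frac1{J_N}+\frac{cr-C(1+\sqrt r)}{T^2}.$$
Absorb $C\sqrt r$ into $cr$ and the constant, and take $w=2xT/\bar H$. ∎

*Proof of Theorem 1.* We may assume that $\bar D<\infty$. We may also assume that $T$ is large, since $D\ge-CT$ always.

(a) Suppose $\bar D+C_0=-\ell<0$. By (1), $B'\le-c(B^2+\ell)$ on $[-1,1]$. Then $\arctan(B/\sqrt\ell)$ has derivative at most $-c\sqrt\ell$, so $2c\sqrt\ell\le\pi$.

(b), (c) Let $\Gamma=\max\{1,\bar D+C_0\}$. By (1),
$$B'\le C\Gamma-cB^2-cr\quad\text{on }[-1,1]. \tag{8}$$
We first show that $|B|\le C\sqrt\Gamma$ on $[-\frac12,\frac12]$. Choose $C_1$ so that (8) implies $B'\le-cB^2/2$ wherever $B\ge C_1\sqrt\Gamma$. Suppose $B(\theta_1)\ge C_1\sqrt\Gamma$ for some $\theta_1\in[-\frac12,\frac12]$. Then $B\ge B(\theta_1)$ and $(1/B)'\ge c/2$ throughout $[-1,\theta_1]$, which forces $B(\theta_1)\le4/c$. The same argument applies to $-B(-\theta)$, and the claim follows.

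Set $\eta=1/(3\max\{\Gamma,\sqrt m\})$ and $\beta_0=\sup_{\Theta_0}|B|$. Integrating (8) gives
$$\int_{-\eta}^{\eta}r\le C\big(1+\min\{\sqrt\Gamma,\beta_0\}\big). \tag{9}$$

Now consider the two-level bank. For $0<\theta\le\frac12$, a question of difficulty $+1$ has at least $c\theta$ more information than one of difficulty $-1$. An optimal set contains at most $m$ questions of difficulty $-1$. A test that asks $k$ of them therefore has $R\ge c\theta(k-m)$. The symmetric statement holds at $-\theta$.

For $T^{-1/2}\le\theta\le\eta$, let $n=\lfloor\theta^{-2}\rfloor$, so that $9m\le n\le T$. Let $E$ be the event that at least half of the first $n$ questions have difficulty $-1$. By the chain rule, the laws of the first $n$ steps under $\theta$ and $-\theta$ have Kullback–Leibler divergence $\mathrm{KL}\le Cn\theta^2\le C$. The Bretagnolle–Huber inequality [17] gives
$$\mathbb P_\theta(E)+\mathbb P_{-\theta}(E^c)\ge\tfrac12e^{-\mathrm{KL}}\ge c.$$
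Thus $r(\theta)+r(-\theta)\ge c\theta n\ge c/\theta$. Integrating and using (9), we obtain
$$\log(\eta\sqrt T)\le C\big(1+\min\{\sqrt\Gamma,\beta_0\}\big),$$
which is trivially true if $\eta<T^{-1/2}$.

The left side is at least $\frac12\log(T/m)-\log(3\Gamma)$. Hence $\Gamma\ge c\log^2(T/m)$. When $m=1$, we also get $\Gamma\ge c\sqrt Te^{-C\beta_0}$. By (a), $\bar D\ge\Gamma-C$, which proves (b) and (c). ∎

## C Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* We repeatedly use $H^{-k}=J^{-k}+O(RT^{-k-1})$, the Cauchy–Schwarz inequality, and the moment bounds from (4).

**Martingale moments.** We have $\mathbb EM^2=J-r$. Given $\mathcal F_{t-1}$, the increment of $M_t^3$ has mean $3M_{t-1}I_{q_t}(\theta)+O(1)$. Since $q_t$ is $\mathcal F_{t-1}$-measurable, $\mathbb E[M_{t-1}I_{q_t}]=\mathbb E[MI_{q_t}]$. Summing over $t$ gives
$$\mathbb EM^3=3\mathbb E[MH]+O(T)=-3\mathbb E[MR]+O(T)=O(T\omega).$$

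**The slope of the information.** Let $h=T^{-1/2}$ and $s=[J_T(\theta+h)-J_T(\theta-h)]/(2h)$, so that $s=O(T)$. From $I_{S_T}(\theta\pm h)\le J_T(\theta\pm h)$ and Taylor's formula,
$$h|H'-s|\le R+\tfrac12\Delta_hJ_T(\theta)+\tfrac L2.$$
Thus $\|H'-s\|_2\le C\sqrt T\,\omega$. Consequently,
$$\mathbb E\frac{M^2}{H^k}=J^{1-k}+O(\omega T^{-k})\qquad(k=1,2),$$
$$\mathbb E\frac{H'M^3}{H^k}=\frac{s\,\mathbb EM^3}{J^k}+O\Big(T^{-k}\,\mathbb E\big[(|H'-s|+R)|M|^3\big]\Big)=O(\omega T^{2-k})\qquad(k=3,4).$$

**Moments of the estimate.** Insert these bounds into (5), using $|M|\le CT$ for the remainders:
$$\mathbb E\delta=O\big(T^{-1}+\omega T^{-3/2}\big),\qquad \mathbb E\delta^2=\frac1J+O(\omega T^{-2}),$$
$$\mathbb E[\delta M]=1+O(\omega/T),\qquad \mathbb E[\delta M^2]=O(\omega).$$
The variable $M_N$ is a sum of independent terms, so $\mathbb EM_N^3=O(N)$. Therefore (5) also gives
$$\mathbb E\delta^*=O(1/N),\qquad \mathbb E(\delta^*)^2=1/J_N+O(N^{-2}).$$
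The bound on $B$ follows.

**The cross term.** Conditioning on $\mathcal F_T$ shows that $\mathbb E[\delta M_N]=\mathbb E[\delta M]$ and
$$\mathbb E[\delta M_N^2]=\mathbb E\big[\delta(M^2+J_N-J+R)\big]=O(\omega N/T).$$
Expanding $\delta^*$ by (5), we get
$$\mathbb E[\delta\delta^*]=\frac{1+O(\omega/T)}{J_N}+O\Big(\frac{\omega}{NT}\Big)+O\big(T^{-1/2}N^{-3/2}\big)=\frac1{J_N}+O(\omega T^{-2}).$$
Hence $\mathbb E(\delta-\delta^*)^2=1/J-1/J_N+O(\omega T^{-2})$. ∎

For a fixed set that is optimal at $\theta$, we have $R=0$ and may take $s=H'$. The proof then works with $\omega=1$, which justifies the benchmark in Section 2.2.

*Proof of Lemma 3.* Let $\psi=\delta-\delta^*$ and $G(u)=\int_0^uV$, so that $|G|\le\Lambda$. The Lipschitz condition implies $V\le\Lambda\sqrt T/2$. By Lemma 2,
$$T|\mathbb E\psi|\le C(1+\Lambda+\zeta/\sqrt T).$$
The correction changes $B$ by at most $\kappa\Lambda$, which proves the bias bound.

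By (5), $\delta^*=M_N/J_N+O(M_N^2/N^2)$ and $M=H\delta+O(M^2/T)$. Therefore
$$\mathbb E[\psi\mid\mathcal F_T]=(1-H/J_N)\delta+\xi,\qquad \mathbb E|\xi|\le C/T.$$
The Lipschitz condition also gives
$$\delta\,\big(G(u_T)-G(\theta)\big)\ge e^{-1}V(\theta)\,|\delta|\min\{|\delta|,T^{-1/2}\}.$$
Since $\mathbb EM^2\ge cT$ and $\mathbb EM^4\le CT^2$, the Paley–Zygmund inequality and (5) imply $\mathbb P(|\delta|\ge cT^{-1/2})\ge c$. Split $G(u_T)$ into $G(\theta)$ and $G(u_T)-G(\theta)$, and use (7):
$$T\,\mathbb E[\psi G(u_T)]\ge cV(\theta)-C\Lambda(1+\Lambda+\zeta/\sqrt T).$$
Expanding the square of $\psi-\kappa G(u_T)/T$ and applying Lemma 2 now gives
$$D\le C(V+\zeta)-2c\kappa V+C\kappa\Lambda(1+\Lambda+\zeta/\sqrt T)+\kappa^2\Lambda^2.$$
Choose the constant $\kappa$ so that the terms in $V$ have a nonpositive sum. ∎

## D Proofs of Theorem 2

We first bound the cost of exchanging questions by the curvature of $J_n$. We then show that this curvature has an envelope of bounded mass.

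**Lemma 4.** *Let $\mathcal T$ be a set of $n$ most informative questions at $\theta$. Consider disjoint pairs $(i,j)$ with $i\in\mathcal T$ and $j\notin\mathcal T$. Suppose each pair has $I_j(u)\ge I_i(u)$ at some $u$ with $|u-\theta|\le d$. Then*
$$\sum_{(i,j)}(I_i-I_j)(\theta)\le\Delta_{2d}J_n(\theta)+10Lnd^2.$$

*Proof.* For one pair, put $f=I_i-I_j$. Since $f(u)\le0$, we have $f(\theta)\le|f'(\theta)|d+Ld^2$. For one choice of sign, therefore,
$$f(\theta\pm2d)\le f(\theta)-2d|f'(\theta)|+4Ld^2\le-f(\theta)+6Ld^2.$$
Assign that sign to the pair. Bound $J_n(\theta+2d)$ from below by exchanging in $\mathcal T$ all pairs with sign $+$. Bound $J_n(\theta-2d)$ from below by exchanging those with sign $-$. Add the two bounds and use
$$I_{\mathcal T}(\theta+2d)+I_{\mathcal T}(\theta-2d)\ge2J_n(\theta)-4Lnd^2.\qquad∎$$

For $1\le n\le T$, let $\Psi_n(x)=J_n(x)/n+Lx^2$. It is a maximum of functions with second derivative at least $L$, so it is convex. Let $\mu_n$ be its second derivative, viewed as a measure and restricted to $[-7A,7A]$. This measure has total mass at most $C$, since $J_n/n$ is $L$-Lipschitz. Define
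$$U_n(\theta)=\sqrt n\int e^{-\sqrt n|\theta-z|}\,d\mu_n(z).$$
Then $U_n$ is an envelope of mass at most $C$, and $U_n\le C\sqrt n$.

**Lemma 5.** *Let $d\in[0,3A]$ be random, with $\mathbb P(d\ge z/\sqrt n)\le Ce^{-cz^2}$ for all $z\ge0$. Then, for $\theta\in\Theta_0$,*
$$\big\||\Delta_{2d}J_n(\theta)|+nd^2\big\|_2\le CU_n(\theta).$$

*Proof.* For $0\le h\le6A$, we have $\Delta_hJ_n\ge-Lnh^2$. It follows that
$$|\Delta_hJ_n(\theta)|+nh^2\le2n\,\Delta_h\Psi_n(\theta)\le2nh\,\mu_n([\theta-h,\theta+h]).$$
Take $h=2d$ and apply Minkowski's integral inequality. For each $z$,
$$\big\|nd\,\mathbf 1\{2d\ge|\theta-z|\}\big\|_2\le n\|d\|_4\,\mathbb P(2d\ge|\theta-z|)^{1/4}\le C\sqrt n\,e^{-\sqrt n|\theta-z|}.\qquad∎$$

Taking $n=T$ and $d=1/(2\sqrt T)$ shows that
$$\omega\le\|R\|_2+CU_T. \tag{10}$$

*Proof of Theorem 2.* Rank the questions by their information at $\theta$, and let $\mathcal T_n$ be the first $n$. Match $S_T\setminus\mathcal T_T$ bijectively with $\mathcal T_T\setminus S_T$. Then $R$ is the sum of the information differences of the matched pairs.

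Let $n_k=\lfloor T/2^k\rfloor$. For each $k$ with $n_k\ge1$, consider the block of steps $n_{k+1}<t\le n_k$. Let $d_k$ be the maximum of $|u_{t-1}-\theta|$ over the block. If $n_k\ge2$, then $t-1\ge n_k/3$ in the block, so (4) and (5) give the tail condition of Lemma 5 with $n=n_k$. If $n_k=1$, the condition follows from boundedness.

Write $n=n_k$, and suppose that $p$ questions asked in this block lie outside $\mathcal T_T$. They belong to $S_n\setminus\mathcal T_n$, so $|\mathcal T_n\setminus S_n|\ge p$. The $p$ highest-ranked questions outside $S_n$ therefore belong to $\mathcal T_n$.

The original partners also lie outside $S_n$. Replacing them by these $p$ questions can only increase the block's contribution to $R$. Each new partner $i$ was unused at the step $t$ when FSI chose its mate $j$, so $I_j(u_{t-1})\ge I_i(u_{t-1})$. Lemma 4 applies to each block and gives
$$R\le\sum_k\big(\Delta_{2d_k}J_{n_k}(\theta)+10Ln_kd_k^2\big).$$
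By Lemma 5 and (10), $\omega\le C_2\sum_kU_{n_k}$ for a constant $C_2$. In particular $\omega\le C\sqrt T$, and Lemma 2 proves (a).

For (b), take
$$V=C_2\sum_{0\le k\le3\beta,\ n_k\ge1}U_{n_k}.$$
Its mass is at most $C(1+\beta)$. The omitted terms sum to at most $C\sqrt T\,2^{-3\beta/2}\le C\sqrt Te^{-\beta}$. Apply Lemma 3 with $\zeta=C\sqrt Te^{-\beta}$, noting that $\zeta^2/T\le C$. ∎

## E Proofs of Theorem 3

For bounded $N$, any selection rule with the score $u_T$ suffices. Assume that $N$ is large, and put
$$n_0=\lfloor\varepsilon N/4\rfloor,\qquad T'=T-n_0\ge(\tfrac12+\tfrac{3\varepsilon}4)N.$$
Let $\lambda(x)$ be the $T'$-th largest of the values $I_i(x)$. This function is $L$-Lipschitz.

**Lemma 6.** *The interval $\Theta$ can be divided into $K\le C$ closed intervals with disjoint interiors, called cells, with the following properties. Each cell $Z$ has a set $G_Z\subseteq Q$ such that $I_j\ge\lambda$ on $Z$ for every $j\in G_Z$. Any two of these sets share at least $n_0$ questions.*

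*Proof.* The equation $I_i(x)=I_j(x)$ is equivalent to
$$a_j\cosh\frac{a_i(x-b_i)}2=a_i\cosh\frac{a_j(x-b_j)}2.$$
For questions with different parameters, the difference of the two sides is a nonzero exponential sum with at most four terms. By Rolle's theorem it has at most three real zeros. Call such a pair of questions together with one of its zeros a *crossing*. There are at most $3N^2/2$ crossings.

Let $\gamma=\varepsilon^2/128$. List the crossings in $\Theta$ by position, and cut at every $\lceil\gamma N^2\rceil$-th one. This gives at most $1+3/(2\gamma)$ cells, each with at most $\gamma N^2$ crossings in its interior.

Call a question *unstable* in $Z$ if it takes part in more than $\varepsilon N/8$ of those crossings. At most $16\gamma N/\varepsilon=\varepsilon N/8$ questions are unstable. Let $G_Z$ consist of the stable questions among the best $\lceil(\frac12+\frac\varepsilon2)N\rceil$ at the midpoint of $Z$. Then $|G_Z|\ge(\frac12+\frac{3\varepsilon}8)N$, which gives the intersection property.

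Let $j\in G_Z$. A question strictly more informative than $j$ at an interior point of $Z$ is either strictly more informative at the midpoint, or has a crossing with $j$ in the interior. There are fewer than $(\frac12+\frac{5\varepsilon}8)N<T'$ such questions. So $I_j\ge\lambda$ in the interior, and on all of $Z$ by continuity. ∎

Write $\ell_Z$ and $z_Z$ for the length and midpoint of $Z$. Call $Z$ *long at step $t$* if $\ell_Z\ge1/(K\sqrt t)$, and short otherwise. A long cell always exists, and the short cells have total length at most $t^{-1/2}$. Define
$$\bar\ell_Z=\max\{\ell_Z,T^{-1/2}\},\qquad V_Z(x)=\bar\ell_Z^{-1}e^{-|x-z_Z|/\bar\ell_Z}.$$
Each $V_Z$ is an envelope of mass $2$.

> **Algorithm 2:** Shared questions first
>
> **for** $t=1$ **to** $n_0$:
>
> 1. Let $Z^-$ be the long cell with the largest midpoint at most $u_{t-1}$, and $Z^+$ the long cell with the smallest midpoint above $u_{t-1}$. If one does not exist, set it equal to the other.
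> 2. Ask an unused question from $G_{Z^-}\cap G_{Z^+}$.
>
> Then ask the $T'$ unused questions that are most informative at $u_{n_0}$.
>
> **Output:** the score (2) with $V=C_3(U_T+\sum_ZV_Z)$, for a sufficiently large constant $C_3$.

Lemma 6 ensures that a question is available at each of the first $n_0$ steps.

*Proof of Theorem 3.* For $t\le n_0$, put $X_t=(\lambda(\theta)-I_{q_t}(\theta))_+$. By Lemma 6,
$$X_t\le2L\operatorname{dist}(\theta,Z^-\cup Z^+).$$
Fix a cell $Z_0$ containing $\theta$. We treat two kinds of steps separately.

**Steps at which $Z_0$ is short.** A long cell nearest to $u_{t-1}$ is $Z^-$ or $Z^+$, and only short cells lie in between. Hence $X_t\le C(|u_{t-1}-\theta|+t^{-1/2})$, and (6) gives $\|X_t\|_2\le Ct^{-1/2}$. These steps satisfy $t\le\min\{T,\ell_{Z_0}^{-2}\}$. Their norms therefore sum to at most $C/\bar\ell_{Z_0}\le CV_{Z_0}(\theta)$.

**Steps at which $Z_0$ is long.** Here $X_t=0$ unless $Z_0\notin\{Z^-,Z^+\}$. In that case some $Z\in\{Z^-,Z^+\}$ has its midpoint between $u_{t-1}$ and $\theta$. With $s_Z=|\theta-z_Z|$, we then have
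$$|u_{t-1}-\theta|\ge s_Z\ge\ell_Z/2,\qquad X_t\le Cs_Z.$$
By (6), $\|X_t\|_2$ is at most the sum of $Cs_Ze^{-cts_Z^2}$ over the long cells with $s_Z\ge\ell_Z/2$. Each such cell contributes, over all steps, at most
$$C\sum_{t\ge(K\ell_Z)^{-2}}s_Ze^{-cts_Z^2}\le\frac C{s_Z}\exp\Big(-\frac{cs_Z^2}{2K^2\ell_Z^2}\Big)\le\frac C{\ell_Z}e^{-s_Z/\ell_Z}\le CV_Z(\theta).$$
The last inequality uses $\ell_Z\le\bar\ell_Z\le K\ell_Z$, which holds for any cell that is long at some step $t\le T$. Combining both kinds of steps,
$$\sum_{t\le n_0}\|X_t\|_2\le C\sum_ZV_Z(\theta). \tag{11}$$

**The total regret.** Let $P=S_{n_0}$, and define $J^P(x)=\max\{I_S(x):S\supseteq P,\ |S|=T\}$. Rank the questions at $\theta$ as in Appendix D, and suppose $|P\setminus\mathcal T_T|=p$. At least $p$ of the $n_0$ questions ranked $T'+1,\dots,T$ lie outside $P$, and each has information at most $\lambda(\theta)$. Exchanging $p$ of them for $P\setminus\mathcal T_T$ shows that
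$$J-J^P(\theta)\le\sum_{t\le n_0}X_t.$$

Put $d=|u_{n_0}-\theta|$. Apply Lemma 4 to the bank $Q\setminus P$ with $n=T'$, pairing the optimal questions that were missed with the other questions that were asked. Since $|\Delta_{2d}I_P|\le CTd^2$ and $J^P\le J_T$ everywhere,
$$J^P(\theta)-H\le\Delta_{2d}J^P(\theta)+CTd^2\le\Delta_{2d}J_T(\theta)+2\big(J-J^P(\theta)\big)+CTd^2.$$
Consequently,
$$R\le3\sum_{t\le n_0}X_t+\Delta_{2d}J_T(\theta)+CTd^2.$$
Because $n_0\ge cT$, Lemma 5 applies to $d$ with $n=T$. Together with (10) and (11), it gives $\omega\le C_3(U_T+\sum_ZV_Z)$. This envelope has mass at most $C$, so Lemma 3 with $\zeta=0$ yields $D\le C$ and $|B|\le C$. ∎
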